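# A short proof of the rate of decay and optimality conditions for Bayesian budget allocation in service systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Service systems are often configured by simulating a finite set of scenarios and selecting the best one that meets probabilistic service targets. Chen, Gao, Chen, and Du (2023) bounded the rate of decay of an approximate Bayesian expected opportunity cost for this problem, and derived the allocation that optimizes the bound. This paper gives a short, self-contained proof of both results. The proof uses the strong law of large numbers, Fatou's lemma, and the fact that $x^a$ decreases in $a$ for $0<x<1$. It keeps the original assumption that all sample sizes diverge with convergent proportions, and requires only that the prior densities be positive almost everywhere. For priors bounded away from zero and infinity, we also show that the convergence time of the associated algorithm has an exponential tail, provided the estimated rates are kept above a small constant and each infeasible scenario has a unique most violated constraint. If the constant replaces only estimates that are exactly zero, the expected convergence time can be infinite.

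**KEY WORDS**

Bayesian model, expected opportunity cost, large deviations, optimal computing budget allocation, ranking and selection

## 1 | INTRODUCTION

Service providers commonly state their commitments as probabilities. An emergency department, for example, may require waiting times for urgent patients to meet a limit with high probability, and then seek the staffing plan that best serves its other patients. When such probabilities can only be estimated by simulation, a limited number of replications must be divided among the candidate plans.

Chen et al. (2023) formulated this task as an optimal computing budget allocation (OCBA) problem with correlated priors and an expected opportunity cost (EOC) objective. Their main result is a lower bound on the rate of decay of an approximate EOC (their Theorem 1), together with the allocation that optimizes this bound (their Theorem 2). The published proof starts from a large-deviation lemma for posterior probabilities. It then separates the cost into summands, removes the weight in each summand, and splits the events that involve two scenarios.

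This paper avoids the term-by-term analysis. We show directly that the rate of decay of a bounded posterior expected loss depends only on the set where the loss is positive. The main result then follows by inspecting that set. The argument also proves that the limit defining the rate exists, and it weakens the assumption on the prior.

We also treat the convergence theorem for the iterative algorithm (their Theorem 3), under the original assumption on the prior. Here one qualification is needed. The text of Chen et al. (2023) describes the estimated rates as bounded by a small positive constant, whereas their pseudocode substitutes that constant only for an exact zero. We prove the theorem, with a stronger conclusion, when the constant is a lower bound. We show that it fails under the literal pseudocode.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 contains the proofs, Section 5 gives the counterexample, and Section 6 concludes.

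## 2 | LITERATURE REVIEW

Two streams of research are relevant, one on posterior rates of decay and one on the convergence of sampling algorithms.

In the first stream, Ganesh and O'Connell (1999) established a large-deviation principle for posteriors on a finite alphabet. The closest result for ranking and selection is Proposition 5 of Russo (2020). Its proof combines uniform convergence of the log-likelihood, uniform continuity of the rate function, and a Laplace approximation on open sets. It covers exponential families with bounded natural parameters and does not need convergent sampling proportions. Shang et al. (2020) analyzed Beta posteriors, and Du et al. (2025) avoided uniform convergence by working with independent conjugate priors. Goldberger and Rudi (2026) passed from posterior probabilities to a posterior EOC by restricting to sets on which the loss is bounded away from zero.

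Our Lemma 1 belongs to this family of results, and we claim no novelty for the principle. It is a variant of the classical convergence of $L^T$ norms to the essential supremum. Its Fatou step is the standard lower bound on a marginal likelihood in the consistency theory originating with Schwartz (1965). The simplification comes from two choices. We absorb the whole loss into the prior measure, and we compare the exponents of the Bernoulli likelihood directly, so that no uniform approximation is needed. The cost function, the thresholds $c_i$, and the allocation are those of Chen et al. (2023).

In the second stream, Qin et al. (2017) studied the expected time until estimates and sampling proportions stay accurate. Our Lemma 2 is an elementary instance of the uniform closeness of Bayes estimates to sample frequencies (Diaconis & Freedman, 1990). Jourdan et al. (2022) and Bandyopadhyay et al. (2024) observed that tied inferior alternatives can trap other sampling rules. Section 5 uses the same mechanism.

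Our comparisons with Chen et al. (2023) refer to their main text. We have not consulted their online supplement.

## 3 | PROBLEM DESCRIPTION

### 3.1 | A resource allocation model with probabilistic measures

Let $\Theta=\{1,\dots,K\}$, with $K\ge2$, index the candidate solutions. Measure $h=0$ is the objective, and measures $h=1,\dots,H$ are constraints. Replication $j$ of solution $i$ returns indicators $X_{hij}$. For each $(h,i)$, these are independent over $j$ and Bernoulli with mean $p_{hi}\in[0,1]$. Write $\bar p_{hi}(n)$ for the average of the first $n$ of them.

Given limits $\alpha_h\in(0,1)$, the problem is

$$
\min_{i\in\Theta}\ p_{0i}\qquad\text{s.t.}\qquad p_{hi}\le\alpha_h,\quad h=1,\dots,H.
$$

As in the original formulation, there is a unique optimal solution $b$, and $p_{hi}\ne\alpha_h$ for all $i$ and all $h\ge1$. Let $\Theta_O$ contain the feasible solutions other than $b$, and let $\Theta_F$ contain the infeasible ones. For $i\in\Theta_O$, fix $c_i\in(p_{0b},p_{0i})$. For $i\in\Theta_F$, fix a most violated constraint $h_i^*\in\arg\max_{h\ge1}(p_{hi}-\alpha_h)$.

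With $0\log0=0$, define

$$
d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},\qquad I_{hi}(y)=d(p_{hi},y).
$$

The function $I_{hi}$ tends to zero as $y\to p_{hi}$. It increases as $y$ moves away from $p_{hi}$, since its derivative is $(y-p_{hi})/(y(1-y))$. Hence the following rates are positive, where an empty minimum is $+\infty$:

$$
\eta_i=
\begin{cases}
\min\left\{\min_{1\le h\le H}I_{hb}(\alpha_h),\ \min_{k\in\Theta_O}I_{0b}(c_k)\right\}, & i=b,\\
I_{0i}(c_i), & i\in\Theta_O,\\
I_{h_i^*i}(\alpha_{h_i^*}), & i\in\Theta_F.
\end{cases}
\tag{1}
$$

### 3.2 | A Bayesian OCBA formulation

The belief about $p=(p_{hi})$ is a random array $\Psi$ with values $\psi$ in $\Omega=(0,1)^{(H+1)K}$. Its prior density is $\pi^0(\psi)=\prod_h\pi_h^0(\psi_{h1},\dots,\psi_{hK})$, so beliefs about different solutions may be correlated.

Suppose solution $i$ receives $N_i$ of the $T$ replications, and let $s_{hi}=N_i\,\bar p_{hi}(N_i)$. The likelihood and the posterior expectation are

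$$
\ell_T(\psi)=\prod_{h,i}\psi_{hi}^{s_{hi}}(1-\psi_{hi})^{N_i-s_{hi}},
\qquad
\mathbb E_T[g]=\frac{\int_\Omega g\,\ell_T\,\pi^0\,d\psi}{\int_\Omega\ell_T\,\pi^0\,d\psi}.
\tag{2}
$$

Given weights $\varpi_h\in(0,\infty)$, the approximate EOC of Chen et al. (2023, Equation 16) is $AEOC_{Bayes}=\mathbb E_T[G]$, where

$$
\begin{aligned}
G(\psi)={}&\sum_{h=1}^H\bigl(1+\varpi_h(\psi_{hb}-\alpha_h)\bigr)\mathbf 1\{\psi_{hb}>\alpha_h\}\\
&+\sum_{i\in\Theta_O}(\psi_{0b}-\psi_{0i})^+
+\sum_{i\in\Theta_F}\mathbf 1\{\psi_{h_i^*i}\le\alpha_{h_i^*}\}.
\end{aligned}
\tag{3}
$$

Their analysis makes two assumptions.

**Assumption 1.** Each $\pi_h^0$ is continuous and takes values in $[\underline c,\bar c]$, where $0<\underline c<\bar c<\infty$.

**Assumption 2.** For every $i$, $N_i\to\infty$ and $N_i/T\to\rho_i$ as $T\to\infty$.

The allocation may be adaptive, in which case Assumption 2 is understood almost surely. Some $\rho_i$ may be zero.

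## 4 | SOLUTION METHODOLOGY

Sections 4.1 and 4.2 contain the entire proof of the main result. Section 4.3 treats the algorithm.

### 4.1 | Rate of decay of Bayesian EOC

Define $D(\psi)=\sum_{h,i}\rho_iI_{hi}(\psi_{hi})$. Essential infima and suprema are taken with respect to Lebesgue measure.

**Lemma 1.** *Suppose Assumption 2 holds and $\pi^0>0$ almost everywhere. Let $g\ge0$ be bounded, measurable, and positive on a set of positive measure. Then, almost surely,*

$$
-\lim_{T\to\infty}\frac1T\log\mathbb E_T[g]=\operatorname*{ess\,inf}_{\{g>0\}}D.
$$

*Proof.* By the strong law, almost surely $s_{hi}/T\to\rho_ip_{hi}$ and $(N_i-s_{hi})/T\to\rho_i(1-p_{hi})$ for all $h,i$. On such a sample path, $\ell_T^{1/T}$ converges pointwise on $\Omega$ to

$$
f(\psi)=\prod_{h,i}\psi_{hi}^{\rho_ip_{hi}}(1-\psi_{hi})^{\rho_i(1-p_{hi})}.
$$

Let $d\mu=g\pi^0d\psi$, a finite measure, and let $m=\operatorname{ess\,sup}_{\{g>0\}}f>0$. For each $\theta\in(0,1)$, we claim that for all large $T$,

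$$
(\theta m)^T\le\int_\Omega\ell_T\,d\mu\le\mu(\Omega)\,m^{\theta T}.
\tag{4}
$$

The left inequality follows from Fatou's lemma, because $\ell_T/(\theta m)^T\to\infty$ on $\{f>\theta m\}$, a set of positive $\mu$-measure.

For the right inequality, each of the finitely many exponents in $\ell_T$ is eventually at least $\theta T$ times the matching exponent in $f$. This holds trivially if the latter is zero. All bases lie in $(0,1)$, so $\ell_T\le f^{\theta T}$ on all of $\Omega$.

Taking $T$th roots in Equation (4), then letting $T\to\infty$ and $\theta\uparrow1$, gives $(\int\ell_T\,d\mu)^{1/T}\to m$. The case $g\equiv1$ handles the denominator in Equation (2), and therefore

$$
\mathbb E_T[g]^{1/T}\longrightarrow\frac{\operatorname{ess\,sup}_{\{g>0\}}f}{\operatorname{ess\,sup}_{\Omega}f}.
$$

Finally, $f$ is a constant multiple of $e^{-D}$, and $\operatorname{ess\,inf}_\Omega D=0$ because $D\ge0$ and $D(\psi)\to0$ as $\psi\to p$. Taking logarithms proves the lemma. □

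**Theorem 1.** *Suppose Assumption 2 holds and $\pi^0>0$ almost everywhere, as is the case under Assumption 1. Then, almost surely, the following limit exists and satisfies*

$$
-\lim_{T\to\infty}\frac1T\log AEOC_{Bayes}\ \ge\ AEOC\text{-}B:=\min_{i\in\Theta}\rho_i\eta_i.
\tag{5}
$$

*Proof.* The function $G$ is bounded and nonnegative. It is positive on a set of positive measure because $K\ge2$. By Lemma 1, the left side of Equation (5) exists and equals $\operatorname{ess\,inf}_{\{G>0\}}D$.

Suppose $G(\psi)>0$. Since $\psi_{0i}<\psi_{0b}$ forces $\psi_{0b}\ge c_i$ or $\psi_{0i}\le c_i$, one of the following holds:

- $p_{hb}<\alpha_h<\psi_{hb}$ for some $h\ge1$;
- $p_{0b}<c_i\le\psi_{0b}$ for some $i\in\Theta_O$;
- $\psi_{0i}\le c_i<p_{0i}$ for some $i\in\Theta_O$;
- $\psi_{h_i^*i}\le\alpha_{h_i^*}<p_{h_i^*i}$ for some $i\in\Theta_F$.

Each $I_{hi}$ increases away from $p_{hi}$. So one term of $D(\psi)$ is at least $\rho_b\eta_b$ in the first two cases, and at least $\rho_i\eta_i$ in the last two. All other terms are nonnegative. □

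*Remark 1.* Substituting Equation (1) into Equation (5) gives exactly Equation (19) of Chen et al. (2023). The weaker condition on the prior admits the logit-normal densities used in their experiments, which tend to zero at the boundary and thus violate Assumption 1 as stated.

*Remark 2.* The original proof removes the weight $\psi_{0b}-\psi_{0i}$ by asserting that it has a positive lower bound on $\{\psi_{0i}<\psi_{0b}\}$. Its infimum there is zero. The resulting identity (their Equation 26) is nevertheless true, since Lemma 1 depends on $g$ only through $\{g>0\}$.

### 4.2 | Optimality conditions

We next maximize the bound in Equation (5) over the sampling proportions.

**Theorem 2.** *Over all $\rho\ge0$ with $\sum_i\rho_i=1$, the bound $AEOC\text{-}B$ has the unique maximizer*

$$
\rho_i^*=\frac{1/\eta_i}{\sum_k1/\eta_k},\qquad i\in\Theta.
\tag{6}
$$

*Thus $\rho_i^*/\rho_j^*=\eta_j/\eta_i$, and the corresponding allocation is $N_i^*=\rho_i^*T$.*

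*Proof.* Let $z=\min_i\rho_i\eta_i$. Summing the inequalities $z/\eta_i\le\rho_i$ gives $z\le1/\sum_k(1/\eta_k)$. Equality holds exactly when $\rho_i=z/\eta_i$ for every $i$, which is Equation (6). □

### 4.3 | Iterative algorithm and convergence analysis

Fix $w_i\in(0,1)$ and take $c_i=w_ip_{0b}+(1-w_i)p_{0i}$. We now take each $h_i^*$ to be the unique maximizer, as the original notation presupposes, so that the target $\rho^*$ is unambiguous.

For $q\in\Omega$, let $\eta_i(q)$ be Equation (1) computed with $q$ in place of $p$. This includes recomputing $b$, $\Theta_O$, $\Theta_F$, $c_i$, and $h_i^*$, with ties broken arbitrarily. If no solution is feasible under $q$, all solutions use the third case of Equation (1).

**ALGORITHM 1** (Chen et al., 2023, with $\kappa$ as a lower bound). Fix integers $n_0,\Delta\ge1$ and a constant $\kappa>0$. Set $N_i^0=n_0$ and $B_r=n_0K+(r+1)\Delta$. For $r=0,1,\dots$:

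1. **Estimate.** Bring each solution $i$ to $N_i^r$ replications, and compute the array $\hat p^r$ of posterior means.
2. **Update.** Set $\hat\eta_i^r=\max\{\kappa,\eta_i(\hat p^r)\}$ and $\hat\rho_i^r=(1/\hat\eta_i^r)/\sum_k(1/\hat\eta_k^r)$.
3. **Allocate.** Round $\hat\rho_i^rB_r$ to an integer, with uniformly bounded error. Let $N_i^{r+1}$ be the larger of this integer and $N_i^r$.

With an unlimited budget, the convergence time is

$$
R^\epsilon=\inf\{R\in\mathbb N:\ |\hat p_{hi}^r-p_{hi}|\le\epsilon\text{ and }|\hat\rho_i^r-\rho_i^*|\le\epsilon\text{ for all }h,i\text{ and all }r\ge R\}.
$$

Its analysis rests on a deterministic bound for the posterior mean.

**Lemma 2.** *Suppose Assumption 1 holds, and let $M=\bar c/\underline c$. Whenever solution $i$ has $n\ge1$ replications, the posterior mean $\hat p_{hi}$ satisfies*

$$
|\hat p_{hi}-\bar p_{hi}(n)|\le\sqrt{M/n}.
$$

*Proof.* Write $\bar p_{hi}(n)=s/n$. In Bayes' rule for measure $h$, bound the prior by $\bar c$ in the numerator and by $\underline c$ in the denominator. After integrating out the other solutions, the posterior density of $\Psi_{hi}$ is at most $M$ times that of $U\sim\mathrm{Beta}(s+1,n-s+1)$.

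The mean of $U$ is $(s+1)/(n+2)$, which is within $1/(n+2)$ of $s/n$. Its variance is at most $1/(4(n+3))$. By Jensen's inequality,

$$
(\hat p_{hi}-s/n)^2\le M\,\mathbb E(U-s/n)^2\le M\left(\frac1{4(n+3)}+\frac1{(n+2)^2}\right)\le\frac Mn.\qquad\square
$$

**Theorem 3.** *Suppose Assumption 1 holds, each $h_i^*$ is unique, and Algorithm 1 uses $0<\kappa\le\min_i\eta_i$. For every $\epsilon>0$, there are constants $A,\gamma>0$ such that $P\{R^\epsilon>r\}\le Ae^{-\gamma r}$ for all $r\in\mathbb N$. In particular, $\mathbb E[R^\epsilon]<\infty$ and $\operatorname{Var}[R^\epsilon]<\infty$.*

*Proof.* We first show that every sample size grows linearly. Let $\lambda$ be the smallest of the numbers $\alpha_h$, $1-\alpha_h$, $w_i$, and $1-w_i$. Every divergence $d(x,y)$ in $\eta_i(q)$ has $y\ge\lambda x$ and $1-y\ge\lambda(1-x)$, so it is at most $\log(1/\lambda)$. Thus $\kappa\le\hat\eta_i^r\le C:=\max\{\kappa,\log(1/\lambda)\}$, and $\hat\rho_i^r\ge\kappa/(KC)$. With $\beta=\kappa\Delta/(2KC)$, Step 3 gives $N_i^r\ge\beta r$ for all $i$ and all $r$ beyond a deterministic bound.

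Next, $b$, $\Theta_O$, $\Theta_F$, and the $h_i^*$ are determined by strict inequalities, so they do not change near $p$. The proportions in Step 2 therefore tend to $\rho^*$ as $\hat p^r\to p$, because $\kappa\le\min_i\eta_i$. Choose $\delta\in(0,\epsilon]$ such that $\max_{h,i}|\hat p_{hi}^r-p_{hi}|\le\delta$ implies $\max_i|\hat\rho_i^r-\rho_i^*|\le\epsilon$.

Take $r$ beyond the deterministic bound and large enough that $\sqrt{M/(\beta r)}\le\delta/2$. If $R^\epsilon>r$, some posterior mean has error greater than $\delta$ at an iteration $r'\ge r$. By Lemma 2, $|\bar p_{hi}(n)-p_{hi}|>\delta/2$ for some $h,i$ and some $n\ge\beta r$. Hoeffding's (1963) inequality, $P\{|\bar p_{hi}(n)-p_{hi}|>u\}\le2e^{-2nu^2}$, now yields

$$
P\{R^\epsilon>r\}\le2K(H+1)\sum_{n\ge\beta r}e^{-n\delta^2/2}.
$$

This geometric series decays exponentially in $r$. Enlarging $A$ covers the finitely many smaller values of $r$. □

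*Remark 3.* Under Assumptions 1 and 2, Equation (5) also holds for the EOC itself. By Lemma 2 and the strong law, the solution selected from the posterior means is eventually $b$. From then on, the EOC is $\mathbb E_T[g]$ with

$$
g(\psi)=\sum_{h=1}^H\varpi_h(\psi_{hb}-\alpha_h)^++\Bigl(\psi_{0b}-\min_{i\text{ feasible under }\psi}\psi_{0i}\Bigr)^+,
$$

where the last term is replaced by $1$ if no solution is feasible. If $G(\psi)=0$, then $b$ is feasible and optimal under $\psi$, so $g(\psi)=0$. Hence $\{g>0\}\subseteq\{G>0\}$. The former set has positive measure, so Lemma 1 gives the claim.

## 5 | AN EXAMPLE ON THE ROLE OF THE LOWER BOUND

This section explains the form of Step 2. It is not used in the preceding proofs.

**Proposition 1.** *Suppose Step 2 instead uses $\eta_i(\hat p^r)$ whenever it is positive, and $\kappa$ only when it is zero. There is an instance satisfying Assumption 1 and the conditions of Section 3.1, with $\Theta_F=\emptyset$, for which $\mathbb E[R^\epsilon]=\infty$ for every $\kappa>0$ and every $\epsilon\in(0,1/2]$.*

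*Proof.* Take $K=3$, $H=1$, $\alpha_1=w_i=1/2$, $n_0=10^4$, and $\Delta=1$, and round either up or down. Let the six output streams be independent, with

$$
(p_{01},p_{02},p_{03})=(1/4,\,1/2,\,1/2),\qquad p_{11}=p_{12}=p_{13}=1/4.
$$

Let $\pi_1^0$ be uniform and $\pi_0^0\propto1+\sqrt2\,\psi_{02}$. Lemma 2 then applies with $M<4$.

The mean $\hat p_{03}$ is always rational. The mean $\hat p_{02}$ equals $(m_1+\sqrt2m_2)/(1+\sqrt2m_1)$, where $m_1,m_2$ are the first two moments of a Beta distribution with integer parameters. It is irrational because $m_1,m_2$ are rational and $m_2\ne m_1^2$. So these two means never coincide.

Let $E_k$ be the intersection of three independent events:

- (a) the first $n_0$ constraint outputs of solution 1 all equal one;
- (b) $\bar p_{1j}(n)\le1/3$ for $j=2,3$ and all $n\ge n_0$;
- (c) $|\bar p_{0j}(n)-1/2|\le4/\sqrt n$ for $j=2,3$ and $1\le n<2^k$.

Event (a) has positive probability, and so does (b) by Hoeffding's inequality and a union bound.

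For (c), split each of the two streams into blocks $\{2^l,\dots,2^{l+1}-1\}$ for $0\le l<k$. Kolmogorov's inequality states that the partial sums of independent centered variables exceed $a$ in absolute value with probability at most the total variance divided by $a^2$. So the centered partial sums within block $l$ stay within $2^{l/2}$ with probability at least $3/4$. These $2k$ independent events imply (c), since $\sum_{l\le\log_2n}2^{l/2}\le4\sqrt n$. Hence $P(E_k)\ge c\,(9/16)^k$ for a constant $c>0$.

On $E_k$, we claim that whenever $B_r<2^k$,

$$
N_1^r=n_0\qquad\text{and}\qquad N:=\min\{N_2^r,N_3^r\}\ge B_r/4.
\tag{7}
$$

This holds at $r=0$. Assume it at $r$, and note that all sample sizes are at most $B_r<2^k$. By (a), solution 1 appears infeasible, with $\hat\eta_1^r=d\bigl(\tfrac{n_0+1}{n_0+2},\tfrac12\bigr)>1/2$. By (b), solutions 2 and 3 have posterior constraint means at most $0.4$. They therefore appear feasible, with constraint divergences at least $0.02$.

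By (c) and Lemma 2, their posterior objective means are within $6/\sqrt N\le0.06$ of $1/2$. Put $u=|\hat p_{02}^r-\hat p_{03}^r|/2\in(0,6/\sqrt N]$. Taylor's formula gives $d(x,y)=(x-y)^2/(2\xi(1-\xi))$ for some $\xi$ between $x$ and $y$. Consequently,

$$
0<2u^2\le\hat\eta_j^r\le3u^2\le108/N<0.02,\qquad j=2,3.
$$

No estimate is zero, so $\kappa$ is not used. For $j=2,3$, we obtain $\hat\rho_j^r\ge2/7$, and hence $N_j^{r+1}\ge2B_r/7-1\ge B_{r+1}/4$. For solution 1,

$$
\hat\rho_1^rB_r\le B_r\,\hat\eta_2^r/\hat\eta_1^r\le216B_r/N\le864<n_0.
$$

This proves Equation (7) by induction.

While $N_1^r=n_0$, event (a) gives $|\hat p_{11}^r-p_{11}|>1/2$. Taking $r=2^k-3n_0-2$ for large $k$, we conclude that

$$
\mathbb E[R^\epsilon]\ge c\,(9/16)^k\,(2^k-3n_0-2).
$$

The right side tends to infinity with $k$. □

## 6 | CONCLUSION

The rate bound of Chen et al. (2023) follows from one two-sided estimate, Equation (4), and an inspection of the set where the cost is positive. The optimal allocation then follows by summing $K$ inequalities. The argument needs convergent sampling proportions, but it covers correlated priors with positive densities, vanishing proportions, and success probabilities of zero or one without separate cases.

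For implementation, $\kappa$ should be imposed as a lower bound on every estimated rate. Under the conditions of Theorem 3, this gives an exponential tail for the convergence time. Since a suitable $\kappa$ depends on the unknown rates, a natural direction for future research is to analyze a lower bound that decreases over the iterations.
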